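# Short pivot paths for the transportation problem with random demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the transportation problem with $m$ supply nodes, $n$ demand nodes, all $mn$ arcs, arbitrary positive supplies and arbitrary nondegenerate costs. We describe a randomized algorithm which moves from the optimal tree for a uniformly random demand vector to the optimal tree for an independent one in an expected number of at most $\frac{\sqrt\pi}{2}(m-1)\sqrt{n-1}$ pivots. For worst-case supplies and costs this order is best possible, and the shadow vertex rule does not achieve it. Consequently, for $m\ge n$ the mean distance between the vertices of any nondegenerate dual transportation polyhedron is $O(m\sqrt n)$, although the diameter can be $(m-1)(n-1)$.

*Keywords:* Transportation problem; Signature method; Hirsch bound; Probabilistic analysis

## 1. Introduction

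Fix $m,n\ge2$, a set $I=\{1,\dots,m\}$ of *rows* and a set $J=\{1,\dots,n\}$ of *columns*. Row $i$ has a real supply $a_i>0$, column $j$ has a real demand $b_j\ge0$, and the arc $(i,j)$ has cost $c_{ij}$. We write $y(S):=\sum_{j\in S}y_j$ and denote the unit vectors by $\mathbf 1_j$. The data are scaled so that $a(I)=1$. Thus $b$ lies in the simplex $D:=\{y\ge0\mid y(J)=1\}$. The transportation problem (TP) is to minimize $\sum c_{ij}x_{ij}$ subject to

$$\sum_{j}x_{ij}=a_i\ \ (i\in I),\qquad \sum_{i}x_{ij}=b_j\ \ (j\in J),\qquad x\ge0. \tag{1.1}$$

The *dual transportation polyhedron* is given by

$$u_i+v_j\le c_{ij}\ \ (i\in I,\ j\in J),\qquad v_1=0. \tag{1.2}$$

We assume that $c$ is *nondegenerate*: no cycle of the complete bipartite graph has alternating cost sum zero. A small perturbation achieves this. The tight arcs at a vertex of (1.2) then form a spanning tree, called a *dual feasible tree*. A *pivot* is a step to an adjacent vertex, and the *distance* of two trees is the least number of pivots between them. Missing arcs are treated in the final Remark.

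Balinski [1] proved that all distances are at most the Hirsch bound
$$H:=(m-1)(n-1),$$
and that this is sharp. His proof identifies a tree by its row degrees, the *signature*. It gives an algorithm when an optimal signature is known in advance, as for the assignment problem [2] and the problems of [9]. For general data Kleinschmidt and Schannath [10] describe a tree algorithm NTP without a polynomial bound. By scaling and contraction they turn it into a strongly polynomial algorithm STP, which they regard as an extension of the signature method. For $m\ge n$, STP builds $O(m\log m)$ trees, each by adding up to $n-1$ arcs. The dual simplex rule of [12], also based on scaling, takes $O(m^2\log m)$ pivots on TP.

Neither signatures nor $H$ occur in the analysis of STP. We therefore ask what $H$ measures when the supplies are arbitrary, and how many pivots typical demands require when an adversary chooses the supplies and the costs.

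The optimality regions of the trees subdivide $D$. We show that *the total area of the walls between these regions, suitably normalized, equals $H$ for all $a$ and $c$*. A local form of this identity gives the following results. The upper bounds hold for all $a$ and $c$.

- An algorithm CTP, which moves the demands along a curve, connects the optimal trees for two independent uniform demand vectors by $O(m\sqrt n)$ expected pivots (Theorem 1). For all $m$ and $n$ the precise bound is within a factor $\pi/2$ of the best possible one (Theorem 2).
- For $m\ge n$ the mean distance in (1.2) is $O(m\sqrt n)$, with a Gaussian tail (Corollary).
- Moving the demands along a straight line, which is the shadow vertex rule, can take $\Omega(mn)$ pivots in the same model. From a uniform start, however, it reaches *every* demand vector in at most $H\ln U$ expected pivots if $Ua$ and $Ub$ are integral (Theorem 3).
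- For uniform demands NTP needs at most $m(n-1)$ augmentations on average, if it starts with all supply at one column and serves the other columns in order (Theorem 4).

We know of no earlier bound of order below $mn$ that holds for all costs. Probabilistic analyses usually randomize the constraints [3] or the costs [5], whereas here only the $n$ demands are random. The closest work is that of Dadush and Hähnle [7]. They count pivots on randomly shifted segments through the areas of walls, bound these areas by shifting cones, and obtain a logarithmic bound for shrinking a perturbation. Our Lemma 2 and Theorem 3(a) are arguments of this type. Interpolating by a rotation is an idea of Maurey and Pisier [13], and Lemma 3 is a form of Crofton's formula. For Monge costs the mean distance is known exactly [8].

All our bounds count pivots or augmentations. We do not improve the running times of [4, 6, 10]. Section 2 describes CTP, Section 3 analyses it, and Section 4 treats the two linear variants.

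## 2. The algorithm CTP

We first need some geometry. For a dual feasible tree $T$ and $y\in D$, let $x^T(y)$ be the solution of the equations in (1.1) that has demands $y$ and is supported on $T$. The *cell* of $T$ is

$$C_T:=\{y\in D\mid x^T(y)\ge0\}=\sum_{i\in I}a_i\operatorname{conv}\{\mathbf 1_j\mid (i,j)\in T\}.$$

It consists of the demands for which $T$ is optimal, so the cells cover $D$.

Deleting an arc $e=(i,j)$ splits $T$ into a component $A$ containing $i$ and a component $B$ containing $j$. If $R$ and $S$ are the rows and columns of $A$, then

$$x^T_e(y)=a(R)-y(S). \tag{2.1}$$

This is the constant $a_i$ if $i$ is a leaf, and is nonconstant otherwise. Hence in the interior of $C_T$ all tree flows are positive, and by complementary slackness no other tree is optimal there. So the cells have disjoint interiors. If $j$ is a leaf, (2.1) equals $y_j$.

We call $e$ *inner* if neither end is a leaf. To *pivot on* an inner arc, raise $u$ on the rows of $B$ and lower $v$ on the columns of $B$ until a new arc $e'$ becomes tight. This arc joins a row of $B$ to a column of $A$, and it is inner in $T'=T-e+e'$. Every pivot has this form, because releasing an arc at a leaf gives an unbounded edge of (1.2). The cells $C_T$ and $C_{T'}$ share the facet on which (2.1) vanishes. We call this facet a *wall* with column set $S$.

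We normalize $(n-1)$-dimensional volume so that $\operatorname{vol}D=1$. The *signature* of $T$ is the vector $d$ with $d_i:=\deg_T(i)-1$, so $d(I)=n-1$. The next lemma is known: see [1] for the signatures and [14] for the volumes. We include the short proof.

**Lemma 1.** (a) *If $T$ has signature $d$, then $\operatorname{vol}C_T=(n-1)!\prod_i a_i^{d_i}/d_i!$. Every integer vector $d\ge0$ with $d(I)=n-1$ is the signature of exactly one dual feasible tree.*

(b) *One unit of the signature can be moved from one row to another by at most $m-1$ pivots.*

**Proof.** (a) Fix a neighbour $j(i)$ of each row $i$. The $n-1$ nonzero vectors $\mathbf 1_j-\mathbf 1_{j(i)}$ with $(i,j)\in T$ are the edge vectors of a spanning tree on $J$. They therefore form a basis of the lattice of integer vectors with sum zero. In this basis $C_T$ is a translate of the product of the simplices $\{\lambda\in\mathbb R_+^{d_i}\mid\sum_l\lambda_l\le a_i\}$. This gives the volume. Now sum over $T$ and compare with the multinomial expansion of $a(I)^{n-1}$. The two homogeneous polynomials agree for all $a$, so their coefficients agree.

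(b) To move a unit from row $i$ to row $r$, pivot on the first arc of the path from $i$ to $r$, which is inner. The unit passes to a row $i'$ of the component $B$, which contains $r$. If $i'\ne r$, repeat with $i'$. The next component $B$ is contained in the old one and misses $i'$. The first one has at most $m-1$ rows, and the bound follows. □

Thus for uniform demands the optimal signature is multinomial, whatever the costs are. The following procedure uses this to produce a uniform point $b^0\in D$ together with its optimal tree.

```
procedure Start;
begin
draw n−1 rows independently, row i with probability a_i;
let d_i be the number of times that i was drawn;
find the dual feasible tree T with signature d;
split each a_i uniformly at random among the arcs of T at i;
let b^0 be the vector of column sums;
end;
```

It suffices to construct $T$ on the rows that were drawn. By Lemma 1(b) this takes at most $(n-1)(n-2)$ pivots in that subproblem. Every other row is then attached to a column minimizing $c_{ij}-v_j$. These preparatory pivots do not depend on $b$ and are not included in the bounds below.

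Let $y(s)$, $0\le s\le1$, be a smooth curve in $D$ with $y(0)\in C_T$.

```
procedure Follow(T, y);
begin
s := 0;
while some arc of T has flow zero at a point y(s') with s < s' < 1 do begin
  replace s by the least such s', and let e be the arc;
  pivot on e;
  end;
end;
```

We call the curve *regular* if it starts in the interior of a cell and, for $s<1$,

- it stays in the interior of $D$,
- it avoids all faces of cells of dimension less than $n-2$, and
- it meets the walls finitely often and transversally.

A regular curve can leave a cell only through the relative interior of a wall. Hence "Follow" makes one pivot per crossing and stops with a tree that is optimal for $y(1)$.

It remains to choose the curve. A *subsimplex of size* $\tau>0$ is a set
$$K=\ell+\tau D=\{y\in D\mid y\ge\ell\},\qquad \ell\ge0,\quad \ell(J)=1-\tau .$$
So we allow arbitrary lower bounds on the demands. CTP receives $K$, two points $b^0,b\in K$ and the optimal tree $T$ for $b^0$. If $K=D$, then $b^0$ and $T$ can be taken from "Start".

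```
algorithm CTP;
begin
p := (b^0 − ℓ)/τ;  p' := (b − ℓ)/τ;
for all j∈J do begin
  draw φ_j uniformly from [0, 2π);
  q_j(s) := (1−s)² p_j + 2s(1−s) √(p_j p'_j) cos φ_j + s² p'_j;
  end;
y(s) := ℓ + τ q(s)/(q_1(s) + ... + q_n(s));
Follow(T, y);
end;
```

By (2.1) the leaving arc is found by solving quadratic equations. As in the signature method, the costs serve only to determine the entering arc, and the dual objective need not increase.

## 3. Complexity and correctness

Put
$$\gamma_n:=4^{1-n}\binom{2n-2}{n-1}\le\frac1{\sqrt{\pi(n-1)}} .$$

**Theorem 1.** *Let the supplies and the nondegenerate costs be arbitrary. Let $b^0$ and $b$ be independent and uniform in a subsimplex $K$. Then CTP finds the optimal tree for $b$ with probability one, and its expected number of pivots is at most*
$$\frac\pi2\,\gamma_nH\ \le\ \frac{\sqrt\pi}2\,(m-1)\sqrt{n-1}.$$

We first bound the total area of the walls, and then the rate at which the curve crosses a unit of area.

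Let $F$ be a polytope in a hyperplane $y(S)=\alpha$ of $D$, where $\emptyset\ne S\ne J$. Its *area* $\operatorname{ar}F$ is defined by
$$\operatorname{vol}(F+[0,1]\xi)=|\xi(S)|\operatorname{ar}F\qquad\text{for all }\xi\text{ with }\xi(J)=0 .$$
The volume of a polytope is then the integral over $\alpha$ of the areas of its slices.

**Lemma 2.** *For every subsimplex $K$ of size $\tau$,*
$$\sum_{W}\operatorname{ar}(W\cap K)\le H\tau^{n-2},$$
*where $W$ runs through all walls. For $K=D$ equality holds.*

**Proof.** Root every tree at row $1$. Each row $i\ne1$ then has a parent arc. Consider a wall between $T$ and $T'=T-e+e'$. The row of $e$ lies in $A$ and the row of $e'$ lies in $B$. So exactly one of these two arcs is the parent arc of its row: it is $e$ in $T$ if the root lies in $B$, and $e'$ in $T'$ otherwise. We charge the wall to that row. It suffices to show that a fixed row $i\ne1$ is charged at most $(n-1)\tau^{n-2}$.

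Let $(i,j_T)$ be the parent arc of $i$ in $T$. If $i$ is not a leaf of $T$, this arc is inner. In that case let $W_T$ be its wall and let $l_T$ be another neighbour of $i$. The walls $W_T$ are exactly those charged to $i$.

Now increase $a_i$ by $\varepsilon>0$. The dual feasible trees remain the same, and their new cells $C'_T\subseteq(1+\varepsilon)D$ again have disjoint interiors. Put
$$P_T:=(C_T\cap K)+\varepsilon\mathbf 1_{j_T},$$
$$Q_T:=(W_T\cap K)+\{\lambda\mathbf 1_{j_T}+(\varepsilon-\lambda)\mathbf 1_{l_T}\mid0\le\lambda<\varepsilon\},$$
with $Q_T:=\emptyset$ if $i$ is a leaf.

Both sets lie in $C'_T$, because the additional supply is shipped along arcs of $T$. Both also lie in $\ell+(\tau+\varepsilon)D$. They are disjoint, since the flow on $(i,j_T)$ is at least $\varepsilon$ on $P_T$ and less than $\varepsilon$ on $Q_T$.

The volumes of the $P_T$ add up to $\operatorname{vol}K=\tau^{n-1}$. The column set of $W_T$ separates $j_T$ from $l_T$, so $\operatorname{vol}Q_T=\varepsilon\operatorname{ar}(W_T\cap K)$. Therefore
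$$\tau^{n-1}+\varepsilon\sum_T\operatorname{ar}(W_T\cap K)\le(\tau+\varepsilon)^{n-1}.$$
Letting $\varepsilon\to0$ proves the inequality.

The product structure of $C_T$ gives $\operatorname{ar}W_T=(d_i/a_i)\operatorname{vol}C_T$. By Lemma 1(a), $\sum_Td_i\operatorname{vol}C_T=(n-1)a_i$. So for $K=D$ each of the $m-1$ rows is charged exactly $n-1$. □

**Lemma 3.** *Under the assumptions of Theorem 1, the curve of CTP is regular with probability one. Its expected number of crossings with a wall $W$ is at most $\frac\pi2\gamma_n\tau^{2-n}\operatorname{ar}(W\cap K)$.*

**Proof.** Map the unit sphere of $\mathbb C^n=\mathbb R^{2n}$ onto $K$ by
$$\Phi(z):=\ell+\tau(|z_1|^2,\dots,|z_n|^2).$$
The squared modulus of a standard complex Gaussian is exponential, and its argument is uniform and independent of the modulus. Hence $z$ is uniform on the sphere exactly if $\Phi(z)$ is uniform in $K$ and the arguments of the $z_j$ are uniform and independent of each other and of $\Phi(z)$.

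We may therefore write $b^0=\Phi(z^0)$ and $b=\Phi(z^1)$ with independent uniform points $z^0,z^1$, and take for $\varphi_j$ the difference of the arguments of $z^0_j$ and $z^1_j$. Then
$$q_j(s)=|(1-s)z^0_j+sz^1_j|^2 .$$
So the curve is the image under $\Phi$ of the shorter great circle arc from $z^0$ to $z^1$. We parametrize this arc as
$$z(\theta)=z^0\cos\theta+w\sin\theta,\qquad0\le\theta\le\Theta,$$
and write $y(\theta)=\Phi(z(\theta))$. The pair $(z^0,w)$ is a uniformly random orthonormal pair in $\mathbb R^{2n}$. The angle $\Theta$ is independent of this pair and has mean $\pi/2$. For every fixed $\theta$, the pair $(z(\theta),\dot z(\theta))$ is again a uniformly random orthonormal pair.

The map $\Phi$ is a submersion outside the sets $\{z_j=0\}$, which have codimension two. By Sard's theorem, a uniformly random great circle almost surely misses a given submanifold of codimension at least two and meets a given hypersurface transversally. Moreover, (2.1) is a trigonometric polynomial in $\theta$, so there are finitely many crossings. Thus the curve is almost surely regular and stays in the interior of $K$.

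Let $S$ be the column set of $W$ and put $f(\theta):=\sum_{j\in S}y_j(\theta)$. Let $z_S$ be the vector $z$ with the coordinates outside $S$ set to zero, and let $\beta:=\|z_S\|^2$. With the real inner product,
$$\dot f=2\tau\langle z_S,\dot z\rangle=2\tau\langle z_S-\beta z,\dot z\rangle .$$
The vector $z_S-\beta z$ is orthogonal to $z$ and has length $\sqrt{\beta(1-\beta)}\le\frac12$. Given $z$, the vector $\dot z$ is uniform on the unit sphere of the $(2n-1)$-dimensional space $z^\perp$. A coordinate of such a vector has mean absolute value $\Gamma(n-\frac12)/(\sqrt\pi\,\Gamma(n))=\gamma_n$. Hence
$$\mathbb E\big[\,|\dot f(\theta)|\ \big|\ z(\theta)\big]\le\tau\gamma_n. \tag{3.1}$$

Choose $\xi$ with $\xi(J)=0$ and $\xi(S)=1$, and consider the slab $W^\varepsilon:=(W\cap K)+[-\varepsilon,\varepsilon]\xi$. For small $\varepsilon$, at each crossing the curve stays in this slab while $f$ changes by $2\varepsilon$. So the number $N_W$ of crossings satisfies
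$$N_W\le\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\int_0^\Theta[\,y(\theta)\in W^\varepsilon\,]\,|\dot f(\theta)|\,d\theta ,$$
where the bracket denotes an indicator. For fixed $\theta$ the point $y(\theta)$ is uniform in $K$. It therefore lies in $W^\varepsilon$ with probability at most $2\varepsilon\operatorname{ar}(W\cap K)/\tau^{n-1}$. Fatou's lemma, (3.1) and the independence of $\Theta$ now give the claim. □

Summing Lemma 3 over all walls and applying Lemma 2 proves Theorem 1. □

The factor $\sqrt n$ is gained in (3.1). The adversary can make $S$ depend on the current demands. But given these demands, the velocities of the columns still have random signs, and they largely cancel in every set $S$. No method can gain more than a further constant factor.

**Theorem 2.** *For all $m,n\ge2$ and $\varepsilon>0$ there are supplies and nondegenerate costs for which the optimal trees of two independent uniform points of $D$ have expected distance at least $(1-\varepsilon)\gamma_nH$. From any starting tree chosen independently of a uniform $b$, the expected distance to the optimal tree is at least half of this.*

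**Proof.** Take the Monge costs $c_{ij}=-ij$, slightly perturbed. For $i<i'$ and $j<j'$ we have $c_{ij}+c_{i'j'}<c_{ij'}+c_{i'j}$. So no dual feasible tree contains both $(i,j')$ and $(i',j)$, and every dual feasible tree is a staircase from $(1,1)$ to $(m,n)$.

In a staircase, rows $i$ and $i+1$ share the column $1+h_i$, where $h_i=d_1+\dots+d_i$. A pivot flips one corner, and so it changes a single $h_i$ by one. The distance of two trees is thus at least $\sum_{i<m}|h_i-h'_i|$.

By Lemma 1(a), $h_i$ is binomial with parameters $n-1$ and $a_1+\dots+a_i$. Let $a_1$ and $a_m$ tend to $\frac12$. In the limit $h_i-h'_i+n-1$ is binomial with parameters $2n-2$ and $\frac12$. This distribution has mean absolute deviation $(n-1)\gamma_n$, which proves the first assertion. The second follows from the triangle inequality. □

Theorem 1 also has a consequence for the polyhedron itself.

**Corollary.** *Let $m\ge n$ and let $c$ be nondegenerate. Two independent uniformly chosen vertices of (1.2) have expected distance at most $\sqrt\pi\,(m-1)\sqrt{n-1}$. For $\lambda>0$ their distance exceeds $(\sqrt\pi+2\lambda)(m-1)\sqrt{n-1}$ with probability at most $2e^{-\lambda^2}$.*

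**Proof.** Let $a,a',b,b'$ be independent and uniform in their simplices, and let $T(a,b)$ denote the optimal tree. Integrating the formula of Lemma 1(a) over $a$ gives $1/\binom{m+n-2}{n-1}$ for every tree. So $T(a,b)$ and $T(a',b')$ are independent uniform vertices. We connect them through $T(a,b')$.

Given $a$, Theorem 1 bounds the expected distance from $T(a,b)$ to $T(a,b')$. By Lemma 1 this distance is distributed as a function of $N=2(n-1)$ independently drawn rows, and changing one draw changes it by at most $\kappa=m-1$. By McDiarmid's inequality [11], such a function exceeds its mean by $s$ with probability at most $\exp(-2s^2/(N\kappa^2))$. We take $s=\lambda(m-1)\sqrt{n-1}$.

The distance from $T(a,b')$ to $T(a',b')$ is treated in the same way, with rows and columns exchanged. Since $(n-1)\sqrt{m-1}\le(m-1)\sqrt{n-1}$, both assertions follow. □

The order $m\sqrt n$ is attained here too. By [8], the distances between staircases, summed over ordered pairs, add up to
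$$\frac{H}{4(m+n)-6}\binom{2m+2n-2}{2n-1}.$$
Dividing by $\binom{m+n-2}{n-1}^2$ gives $\Theta(m\sqrt n)$ for $m\ge n$.

## 4. Two linear variants

The obvious alternative to CTP is to apply "Follow" to the segment from $b^0$ to $b$. We call this LTP. Each leaving arc then has negative flow for the demands $b$, so LTP is a dual simplex method. It uses neither scaling nor contraction.

**Theorem 3.** *Let $b^0$ be uniform in $D$, and start LTP at the optimal tree for $b^0$.*

(a) *For all $a$, $b$ and nondegenerate $c$, LTP finds an optimal tree with probability one. Its expected number of pivots is $O(H(m+n)\log(m+n))$. If $Ua$ and $Ub$ are integral, it is at most $H\ln U$.*

(b) *Let $b$ be uniform in $D$ and independent of $b^0$. Then the expected number of pivots is at most $2H\ln2$. For even $n$ and $m\ge n$ there are supplies and nondegenerate costs for which LTP makes at least $mn/200$ pivots, with probability tending to one as $n\to\infty$.*

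**Proof.** (a) Write the segment as $b+t(b^0-b)$, and put $K_t:=(1-t)b+tD$. The cone with apex $b$ over a face of dimension less than $n-2$ is a null set, so the segment is almost surely regular.

Call the numbers $|a(R)-b(S)|$ with $R\subseteq I$ and $S\subseteq J$ *gaps*. Let $W$ be a wall in the hyperplane $y(S)=a(R)$, and let $\delta$ be the corresponding gap. If $\delta=0$, the wall is almost surely not crossed. Otherwise, the points $b^0$ for which it is crossed at parameter $t$ form a copy of $W\cap K_t$ dilated by $1/t$. This copy lies in a slice with $|y(S)-b(S)|=\delta/t$. Integrating over the slices, $W$ is crossed with probability
$$\int_0^1t^{2-n}\operatorname{ar}(W\cap K_t)\,\frac{\delta}{t^2}\,dt .$$
If $W$ meets $K_t$, then $\delta\le t$. Let $\delta(t)$ be the largest gap not exceeding $t$. By Lemma 2 the expected number of pivots is at most
$$H\int_0^1\frac{\delta(t)}{t^2}\,dt. \tag{4.1}$$
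In the integral case $\delta(t)=0$ for $t<1/U$, which gives $H\ln U$.

For real data we use a counting argument of Goemans (see [15]). Suppose that exactly $N$ of the intervals $(2^{-h-1},2^{-h}]$, $h\ge0$, contain a gap. The values $t$ with $\delta(t)$ in one such interval contribute at most $\int_{2^{-h-1}}^\infty2^{-h}t^{-2}dt=2$ to the integral.

Using the more frequent parity of $h$, we find at least $N/2$ positive gaps, each more than twice the next. Their subset sums are distinct. Each subset sum is an integer combination of the $a_i$ and $b_j$ with coefficients in $[-N,N]$. Hence $2^{N/2}\le(2N+1)^{m+n}$, and $N=O((m+n)\log(m+n))$.

(b) The range $t\ge\frac12$ contributes at most $H\ln2$ to (4.1). For the other half of the segment, exchange the roles of $b$ and $b^0$.

For the lower bound let $n=2\nu\ge4$. Rows $1,\dots,\nu$ have supply $1/n$ each, and row $m$ has supply $0.49$. The remaining rows, which we call *light*, share the supply $0.01$. For $j\le\nu$ put $c_{ij}=-ij$. For $i\le\nu$ put $c_{i,\nu+i}=-M^2$ and $c_{m,\nu+i}=-M$. All other costs are zero.

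There are finitely many cycles. So for large $M$ every optimal flow first maximizes the flow on the arcs of cost $-M^2$, and then the flow on the arcs of cost $-M$. For the same reason we can perturb the costs so slightly that every optimal flow is also optimal for the unperturbed costs.

Suppose that the demands $y$ satisfy
$$\sum_{j>\nu}(y_j-1/n)^+\le0.49. \tag{4.2}$$
Then row $i\le\nu$ sends $\min\{1/n,y_{\nu+i}\}$ to column $\nu+i$, and row $m$ covers the rest of these columns. The first $\nu$ rows are left with the total supply
$$L(y):=\sum_{j>\nu}(1/n-y_j)^+ .$$
The columns $j\le\nu$ have Monge costs and are filled by the northwest corner rule. Put $Y_j:=y_1+\dots+y_j$. A light row $i$ occupies an interval at a fixed position within $[L,L+0.01]$, and $x_{ij}$ is the length of its overlap with $[Y_{j-1},Y_j]$.

Represent $b^0$ and $b$ as normalized vectors of independent standard exponentials. For two such variables $E,E'$ we have
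$$\mathbb E(1-E)^+=\mathbb E(E-1)^+=1/e,\qquad \mathbb E\big(1-\tfrac12(E+E')\big)^+=2/e^2 .$$
The law of large numbers gives the following limits in probability.

- At $b^0$, both $L$ and the left side of (4.2) tend to $1/(2e)=0.183\ldots$
- At the midpoint of the segment, both tend to $1/e^2=0.135\ldots$
- At both points, $Y_{\lfloor\alpha n\rfloor}$ tends to $\alpha$ for each fixed $\alpha\in(0,\frac12)$.

So with probability tending to one, (4.2) holds at both points, and by convexity between them. Moreover, for all $j$ with $0.15n+1\le j\le0.17n$, the interval of every light row lies to the right of $[Y_{j-1},Y_j]$ at $b^0$ and to its left at the midpoint. By continuity, each of these arcs $(i,j)$ carries flow somewhere in between, and therefore occurs in a tree of LTP.

The first tree has $m+n-1$ arcs and each pivot adds one. So there are at least $(m/2-1)(0.02n-2)-(m+n-1)$ pivots, which exceeds $mn/200$ for large $n$. □

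We finally return to the algorithm NTP of [10]. It keeps all supplies shipped and repeats two steps. "Maketree" extends the support of the flow to a dual feasible tree rooted at a surplus column. It attaches each further component by an arc that leaves a row already in the tree. "Augment" then pushes a positive amount along the tree path to a deficit column, until the surplus, the deficit or the flow on an arc is exhausted.

We change the initialization and fix the choice of the deficit column. At the start all supplies go to column $1$, with $u_i=c_{i1}$ and $v_j=\min_i(c_{ij}-c_{i1})$. "Augment" always serves the deficit column of least index.

**Theorem 4.** *Let the supplies and the nondegenerate costs be arbitrary, and let $b$ be uniform in $D$. This version of NTP makes an expected number of at most $H+n-1=m(n-1)$ augmentations. No smaller bound holds for all supplies and costs.*

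**Proof.** While column $j\ge2$ is served, the first $j$ columns receive the amounts
$$y=(1-b_2-\dots-b_{j-1}-s,\ b_2,\dots,b_{j-1},\ s),\qquad0\le s\le b_j .$$
The other columns receive nothing, and "Maketree" attaches them as leaves. Deleting them gives a dual feasible tree of the problem with columns $1,\dots,j$. Walls and areas now refer to this smaller problem.

Every augmentation of this stage except the last ends by emptying an arc on the path from column $1$ to column $j$. The row of this arc is interior to the path, and its column still receives flow. So the arc is inner, and $y$ lies on a wall whose column set separates $1$ from $j$. The segment meets such a wall at most once. It remains to show that it meets at most $m-1$ of them on average.

Put $g:=n-j+1$. The vector $(b_2,\dots,b_j)$ has density $\frac{(n-1)!}{(g-1)!}(1-b_2-\dots-b_j)^{g-1}$. A wall $W$ of the above kind is the graph of an affine function $y_j$ of $y_2,\dots,y_{j-1}$, and its area element is $(j-1)!\,dy_2\cdots dy_{j-1}$. Integrating the density over $b_j\ge y_j$ shows that $W$ is met with probability
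$$\frac{(n-1)!}{g!\,(j-1)!}\int_Wy_1^{\,g}\,d\operatorname{ar}.$$
Lemma 2, applied to the subsimplices $\{y_1\ge r\}$, gives
$$\sum_W\int_Wy_1^{\,g}\,d\operatorname{ar}\le(m-1)(j-1)\int_0^1g\,r^{g-1}(1-r)^{j-2}\,dr=(m-1)\frac{g!\,(j-1)!}{(n-1)!}.$$
So each of the $n-1$ stages has at most $m$ augmentations on average.

For sharpness take the Monge costs and let $a_1$ tend to $1$. With probability tending to one, all demands exceed $1-a_1$. Stage $j$ then moves the rows $m,m-1,\dots,2$ one after another from column $j-1$ to column $j$, and finally a part of row $1$. This takes $m$ augmentations. □

**Remark.** Theorem 1 also holds for the sparse problem of [10], provided that every demand vector in $K$ is feasible. Give the missing arcs prohibitive costs. Each tree visited by CTP carries, for some demand vector in $K$, an optimal flow that is positive on all of its arcs. It therefore contains no artificial arc.
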